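\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\newcommand{\s}{\bm{\Sigma}}
\newcommand{\sh}{\widehat{\bm{\Sigma}}}
\newcommand{\sss}{\bm{S}}
\newcommand{\ww}{\bm{W}}
\newcommand{\hh}{\bm{H}}
\newcommand{\ii}{\bm{I}}
\newcommand{\jj}{\bm{J}}
\newcommand{\mm}{\bm{M}}
\newcommand{\rr}{\bm{R}}
\newcommand{\pp}{\bm{P}}
\newcommand{\ppi}{\bm{\Pi}}
\newcommand{\xxi}{\bm{\xi}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\ff}{{\cal F}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\re}{\mathop{\rm Re}}
\newcommand{\proof}{\noindent{\bf Proof.}\quad}
\newcommand{\qed}{\hfill\hbox{\rule[-2pt]{3pt}{6pt}}\medskip}
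\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Uniform Risk Reduction by James--Stein Covariance Estimators for Independent Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a $p\times p$ covariance matrix under Stein's loss from a random sample of size $N>p$. The population is an arbitrary affine image of independent factors and gives no mass to hyperplanes. The factors need only have finite variances. We prove that the James--Stein estimator keeps at least the fraction $1-4/p-KN^{-1/4}$ of its normal theory risk reduction, where $K$ is an absolute constant. Hence, once $N$ exceeds an absolute constant, it dominates the sample covariance matrix throughout the model for all $5\le p<N$. This fails for $p=2,3$. A damped version keeps the fraction $(1-2/p)^2-KN^{-1/4}$. When $p$ is a power of two, no function of the sample covariance matrix guarantees a larger limiting fraction as $N\to\infty$. For $p\ge3$ a fixed positive fraction is attainable at every sample size $N>p$. The proofs replace the Stein--Haff identity by correlation inequalities between leverages and quadratic forms in independent variables.
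\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider a $p$-dimensional random vector $\vx$ with unknown mean $\bm{\mu}$ and unknown covariance matrix $\s>0$. For normal $\vx$ it has been known since James and Stein (1961) that the sample covariance matrix can be improved, and the improvement is substantial when $p$ is comparable with the sample size. In applications normality is seldom credible, whereas a linear structure often is.

The usual description of such a structure is
\begin{equation}
\label{model}
\vx=\bm{\mu}+\bm{A}\xxi ,
\end{equation}
where $\bm{A}$ is an unknown $p\times q$ matrix of rank $p$, the number $q$ is arbitrary, and the factors $\xi_1,\ldots,\xi_q$ are independent with mean 0 and variance 1. Their distributions are unknown and may differ from each other. This covers factor analysis with mutually independent common and unique factors, independent component analysis, and the standard model of high-dimensional multivariate analysis (cf.\ Bai and Saranadasa (1996)).

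How much of the improvement survives in (\ref{model})? Exact risk comparisons rest on the Wishart distribution, mostly through the identity of Stein (1977) and Haff (1979). Kubokawa and Srivastava (1999) extended them to elliptically contoured distributions; see Fourdrinier, Haddouche and Mezoued (2020) for later work. There the whole data matrix is elliptical, so the observations are independent only in the normal case. For independent non-normal observations, Ledoit and Wolf (2012, 2018) derived optimal shrinkage in a high-dimensional limit, under conditions on higher moments and on the spectrum of $\s$. Touloumis (2015) and Lewis (2026) tuned linear shrinkage for the Frobenius loss using fourth moments. These results do not give a comparison which holds, at a given sample size, for all the populations (\ref{model}). The difficulty is that neither the normal nor the Mar\v{c}enko--Pastur approximation is uniform over this model. However large the sample is, the variance may be carried by events that the sample is unlikely to contain.

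Our starting point is Sheena and Takemura (2006), who extended the dispersion asymptotics of Takemura and Sheena (2005) to blocks. When the first $k$ population eigenvalues become infinitely larger than the others, a Wishart matrix splits into two smaller Wishart matrices and a standard normal off-diagonal block with $k(p-k)$ elements. In their decomposition of the risk under Stein's loss, this block enters only through its second moments. It is therefore natural to ask whether the normal value $k(p-k)$ is nearly a lower bound for the mean square of the corresponding block of a non-normal sample. We show that this is true in (\ref{model}), and that the correct factor in the bound is $1-2/p$.

The precise setting is as follows. Let $\ff$ be the set of distributions on $\mathbb{R}^p$ with finite second moments which give no mass to affine hyperplanes and are weak limits, with convergence of second moments, of distributions of the form (\ref{model}). Taking limits adds the infinitely divisible distributions with these two properties. Indeed, such a vector is a normal vector plus a compensated Poisson integral, and we may approximate the integrand by simple functions in $L^2$ of the L\'evy measure. In particular $\ff$ contains the multivariate $t$ distributions with more than two degrees of freedom (cf.\ Grosswald (1976)).

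Let $\vx_1,\ldots,\vx_N$ be a random sample from $F$, let $n=N-1\ge p\ge2$, and put
$$
\sss=\sum_{r=1}^N(\vx_r-\bar{\vx})(\vx_r-\bar{\vx})'=\bm{T}\bm{T}',
$$
where $\bm{T}$ is lower triangular with positive diagonal. We use Stein's loss and measure an estimator by its risk reduction $D$:
$$
L(\sh,\s)=\tr\sh\s^{-1}-\log|\sh\s^{-1}|-p,\qquad
D(\sh,F)=E[L(\sss/n,\s)-L(\sh,\s)].
$$
For the estimators we propose, $D$ is always finite, and it is the difference of the two risks whenever the risk of $\sss/n$ is finite. The condition on hyperplanes only excludes populations for which that risk is infinite. For $0\le\theta\le1$ let
\begin{equation}
\label{estimator}
\sh_\theta=\bm{T}\diag(c_1,\ldots,c_p)\bm{T}',\qquad c_i=\frac{1}{n+\theta(p+1-2i)} .
\end{equation}
Then $\sh_1$ is the James--Stein estimator. For normal populations it is minimax, and its risk reduction is
$$
\Delta=\sum_{i=1}^p\log\frac{n}{n+p+1-2i}>0 .
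$$
For large $p=n$ this is about 30\% of the risk of $\sss/n$. Our main conclusion is that for all $N>p\ge2$ and all $F\in\ff$
$$
\frac{D(\sh_1,F)}{\Delta}\ge 1-\frac4p-\frac{K}{N^{1/4}},\qquad
\frac{D(\sh_{1-2/p},F)}{\Delta}\ge\Bigl(1-\frac2p\Bigr)^2-\frac{K}{N^{1/4}},
$$
with an absolute constant $K$, which we do not evaluate. The same bounds hold for the orthogonally equivariant averages of Takemura (1984). No estimator can guarantee more than $\Delta$. Thus, as $p\to\infty$, the normal distribution is asymptotically least favorable in $\ff$ for improving on $\sss/n$, uniformly in $N>p$.

Section \ref{sec:block} treats the off-diagonal block. Subsection \ref{subsec:leverage} reduces its mean square to the leverage of one observation, Subsection \ref{subsec:corr} states the correlation inequalities, and Subsection \ref{subsec:main} combines them. Section \ref{sec:appl} is on estimation. After a risk formula in Subsection \ref{subsec:risk}, the bounds above are proved in Subsection \ref{subsec:uniform}, together with a bound for $p\ge3$ which is positive at every sample size. Their sharpness is examined in Subsection \ref{subsec:sharp}. In Subsection \ref{subsec:eigen} we treat the estimator which applies the James--Stein constants to the sample eigenvalues, under a separate condition on the principal components. Two lemmas are proved in Appendix.

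We use the following notation. The letter $K$ denotes absolute constants whose value may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm. A prime means transposition, without conjugation. Let $\s=\bm{\Theta}\bm{\Theta}'$ be the Cholesky decomposition and put
$$
\vz=\bm{\Theta}^{-1}(\vx-\bm{\mu}),\qquad \ww=\bm{\Theta}^{-1}\sss\bm{\Theta}'^{-1}.
$$
For $1\le k\le p-1$ and $d=p-k$ we partition $\vz=(\vy',\vw')'$ with $\vy\in\mathbb{R}^k$, $\vw\in\mathbb{R}^d$, and partition $\ww$ accordingly. Define
$$
g_k=E[\tr\ww_{21}\ww_{11}^{-1}\ww_{12}],\qquad g_0=g_p=0 .
$$
This is the expected regression sum of squares of $\vw$ on $\vy$, two uncorrelated vectors. In the normal case $\ww_{21}\ww_{11}^{-1/2}$ is a standard normal matrix and $g_k=kd$.

\section{Lower Bounds for the Off-diagonal Block}
\label{sec:block}

\subsection{Leverage}
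\label{subsec:leverage}
In this subsection $F\in\ff$ is exactly of the form (\ref{model}). Then $\vz=\bm{B}\xxi$ with $\bm{B}\bm{B}'=\ii_p$, and
$$
|\vw|^2=\xxi'\ppi\xxi ,
$$
where $\ppi=(\pi_{st})$ is the $q\times q$ orthogonal projection onto the span of the last $d$ rows of $\bm{B}$.

Let $\bar{\vy}$ and $\rr$ be the mean and the centered sum of squares and products of $\vy_1,\ldots,\vy_n$. Since $n\ge k+1$, we have $\rr>0$ almost surely. We drop the index of the $N$th observation, and we mark an additional independent observation, the $(N+1)$st, with a star. Put
$$
\vv=(n/N)^{1/2}\rr^{-1/2}(\vy-\bar{\vy}),\qquad \psi(\vv)=\frac{|\vv|^2}{1+|\vv|^2}.
$$
Given the first $n$ observations, $\vv$ has the form
\begin{equation}
\label{vform}
\vv=\vv_0+\sum_{s=1}^q\vb_s\xi_s
\end{equation}
with fixed vectors $\vv_0,\vb_s$. Let $E_0$ denote the corresponding conditional expectation, and define
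\begin{equation}
\label{defeps}
\epsilon=E_0[\psi(\vv)],\qquad
\epsilon^*=\frac12E_0[\psi(\vv-\vv^*)],\qquad
\vr_s=E_0\Bigl[\frac{\xi_s\vv}{1+|\vv|^2}\Bigr].
\end{equation}
The $\xi_s$ are orthonormal, so Bessel's inequality gives
\begin{equation}
\label{bessel}
\sum_s|\vr_s|^2\le\epsilon .
\end{equation}

\begin{lem}
\label{lem:leverage}\
\begin{itemize}
\item[{\rm 1}] $g_k\ge nE[\psi(\vv)|\vw|^2]$, and $nE[\psi(\vv)\xi_s^2]\ge k-1$ for every $s$.
\item[{\rm 2}] $E[\epsilon]=k/n$, $E[\epsilon^2]\le16k^2/n^2$, and
$$
nE[\epsilon^*]\ge k\,\frac{n^2(n+2)}{(n+1)^2(n+k+3)} .
$$
\item[{\rm 3}] The matrix $\mm=(m_{st})$ with $m_{st}=nE[\vr_s'\vr_t]$ satisfies
$$
\bm{0}\le\mm\le\ii_q,\qquad \tr\mm\le k,\qquad \tr\ppi\mm\le(g_k+2d)/n .
$$
\end{itemize}
\end{lem}

The lemma is proved in Appendix. Its main point is that an off-diagonal element of a hat matrix is a positive definite kernel in the two observations concerned. For one regressor without intercept such positivity is familiar from self-normalized sums; see Gin\'e, G\"otze and Mason (1997). Exchangeability of leverages was used for distribution-free bounds in regression by Mourtada (2022).

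\subsection{Correlation Inequalities}
\label{subsec:corr}
By Lemma \ref{lem:leverage} it remains to show that $\psi(\vv)$ and $|\vw|^2$ cannot be strongly negatively correlated. The next lemma does this for arbitrary coefficients in (\ref{vform}), so that no control of $\rr$ is needed.

\begin{lem}
\label{lem:corr}
Let $\xi_1,\ldots,\xi_q$ be independent with mean 0 and variance 1. Let $\vv$ be as in (\ref{vform}) with any fixed $\vv_0,\vb_s$, and use the notation (\ref{defeps}). Let $\ppi$ be any orthogonal projection of rank $d\ge1$ and put $\alpha=E_0[\psi(\vv)\,\xxi'\ppi\xxi]$.
\begin{itemize}
\item[{\rm 1}] For every real symmetric $\jj$ with zero diagonal,
$$
|E_0[\psi(\vv)\,\xxi'\jj\xxi]|\le2\|\jj\|\,\epsilon .
$$
\item[{\rm 2}] $\alpha\ge(d-1)\epsilon^*/3$.
\item[{\rm 3}] $\alpha\ge d\epsilon^*+2\sum_{s\ne t}\pi_{st}\vr_s'\vr_t-Kd\,\epsilon^{4/3}$.
\end{itemize}
\end{lem}

This lemma is also proved in Appendix.

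\subsection{Main Results}
\label{subsec:main}
Of the following three bounds, the first is effective for large $p$, the second for small $p$ and $n$, and the third has the sharp constant.

\begin{theorem}
\label{thm:g}
For every $F\in\ff$, $n\ge p$ and $1\le k\le p-1$, with $d=p-k$,
\begin{align}
g_k&\ge kd-d-\min\bigl\{2k,\ \sqrt{2kd(n-k)}\bigr\},\label{ga}\\
g_k&\ge k(d-1)/8,\label{gb}\\
g_k&\ge kd\,\bigl\{1-2/p-K(k/n)^{1/3}\bigr\}.\label{gc}
\end{align}
\end{theorem}

\proof
We first reduce to the model (\ref{model}). Take a sequence of distributions of that form which converges to $F$ together with second moments. After adding independent normal factors with vanishing loadings, we may assume that they have densities. By Skorokhod's representation the corresponding matrices $\ww$ converge almost surely to a nonsingular limit. Since $0\le\tr\ww_{21}\ww_{11}^{-1}\ww_{12}\le\tr\ww_{22}$ and $E[\tr\ww_{22}]=nd$ along the sequence and in the limit, $g_k$ converges. Hence we may assume (\ref{model}).

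Let $\jj$ be the off-diagonal part of $\ppi$. By 1 of Lemma \ref{lem:leverage},
$$
g_k\ge(k-1)d+nE[\psi(\vv)\,\xxi'\jj\xxi].
$$
The matrix $\jj$ is a difference of two matrices between $\bm{0}$ and $\ii_q$, so $\|\jj\|\le1$. By 1 of Lemma \ref{lem:corr} the last term is at least $-2k$. On the other hand $\xxi'\jj\xxi$ has mean 0 and variance $2\sum_{s\ne t}\pi_{st}^2\le2d$. Also $\psi(\vv)$ lies in $[0,1]$ and has mean $k/n$, so its variance is at most $k(n-k)/n^2$. By the Cauchy--Schwarz inequality the same term is at least $-\sqrt{2kd(n-k)}$. This proves (\ref{ga}).

For (\ref{gb}) we may assume $d\ge2$, so that $n\ge k+2\ge3$. Then 2 of Lemma \ref{lem:leverage} gives
$$
nE[\epsilon^*]\ge k\,\frac{n^2(n+2)}{(n+1)^2(2n+1)}\ge\frac{3k}{8},
$$
and (\ref{gb}) follows from $g_k\ge nE[\alpha]$ and 2 of Lemma \ref{lem:corr}.

For (\ref{gc}) we may assume $g_k\le kd$. By 2 of Lemma \ref{lem:leverage},
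$$
nE[\epsilon^*]\ge k(1-5k/n),\qquad E[\epsilon^{4/3}]\le(E[\epsilon^2])^{2/3}\le K(k/n)^{4/3}.
$$
Take the expectation in 3 of Lemma \ref{lem:corr} and use $\tr\ppi\mm\ge0$. We obtain
\begin{equation}
\label{gmid}
g_k\ge kd-2\sum_s\pi_{ss}m_{ss}-Kkd(k/n)^{1/3}.
\end{equation}
The nonzero eigenvalues of $\ppi+\mm$ are those of
$$
\begin{pmatrix}\ppi&\ppi\mm^{1/2}\\ \mm^{1/2}\ppi&\mm\end{pmatrix}.
$$
Hence 3 of Lemma \ref{lem:leverage} gives
$$
\pi_{ss}+m_{ss}\le\|\ppi+\mm\|\le1+(\tr\ppi\mm)^{1/2}\le1+\sqrt{3kd/n}.
$$
The function $ab/(a+b)$ of $a,b\ge0$, taken to be 0 at the origin, is increasing and superadditive. Therefore
$$
\sum_s\pi_{ss}m_{ss}\le\bigl(1+\sqrt{3kd/n}\bigr)\sum_s\frac{\pi_{ss}m_{ss}}{\pi_{ss}+m_{ss}}
\le\bigl(1+\sqrt{3kd/n}\bigr)\frac{kd}{p}.
$$
Substituting this into (\ref{gmid}) and using $\sqrt d\le p$, we get (\ref{gc}).
\qed

\section{Application to Covariance Estimation}
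\label{sec:appl}

\subsection{Triangular Estimators and Their Orthogonal Averages}
\label{subsec:risk}
The risk reduction of a triangular estimator depends on $F$ only through the $g_k$.

\begin{lem}
\label{lem:risk}
For $\sh=\bm{T}\diag(c_1,\ldots,c_p)\bm{T}'$ with positive constants $c_i$,
\begin{equation}
\label{riskformula}
D(\sh,F)=\sum_{i=1}^p\{\log(nc_i)+1-nc_i\}+\sum_{k=1}^{p-1}(c_{k+1}-c_k)g_k .
\end{equation}
\end{lem}

\proof
The matrix $\bm{V}=\bm{\Theta}^{-1}\bm{T}$ is the Cholesky factor of $\ww$. The sum of squares of its first $k$ columns is $\tr\ww_{11}+\tr\ww_{21}\ww_{11}^{-1}\ww_{12}$. Hence
\begin{equation}
\label{VV}
E[(\bm{V}'\bm{V})_{ii}]=n+g_i-g_{i-1}.
\end{equation}
The difference of the losses is $\tr\ww/n-\sum_ic_i(\bm{V}'\bm{V})_{ii}+\sum_i\log(nc_i)$. Take the expectation and sum by parts.
\qed

A triangular estimator depends on the coordinate system. Following Takemura (1984), we can remove this dependence by passing to
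\begin{equation}
\label{average}
\int_{{\cal O}(p)}\bm{O}\,\sh(\bm{O}'\sss\bm{O})\,\bm{O}'\,d\bm{O},
\end{equation}
where $d\bm{O}$ is the invariant probability measure. This estimator is orthogonally equivariant, so it keeps the eigenvectors of $\sss$ and modifies only the eigenvalues. The loss is convex and invariant, and $\ff$ is closed under rotations. Hence a lower bound for $D(\sh,F)$ which holds on all of $\ff$ also holds for (\ref{average}). This applies to every bound in the next subsection.

\subsection{Uniform Risk Reduction}
\label{subsec:uniform}

\begin{theorem}
\label{thm:main}
There is an absolute constant $K$ such that, for all $N>p\ge2$, all $F\in\ff$ and all $\theta\in[1-2/p,1]$,
\begin{equation}
\label{mainbound}
D(\sh_\theta,F)\ge\Bigl\{\theta\Bigl(2-\frac4p-\theta\Bigr)-\frac{K}{N^{1/4}}\Bigr\}\Delta .
\end{equation}
If $n\ge2p$, we also have $D(\sh_1,F)\ge\{1-32/(p+1)\}\Delta$.
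\end{theorem}

\proof
Put $t_i=(p+1-2i)/n$ and
$$
f(\theta)=-\sum_i\log(1+\theta t_i)=-\frac12\sum_i\log(1-\theta^2t_i^2),\qquad
\Delta_0=\frac12\sum_it_i^2=\frac{p(p^2-1)}{6n^2}.
$$
The function $f$ is nonnegative, increasing and convex on $[0,1]$, and $f(1)=\Delta\ge\Delta_0$. For the constants in (\ref{estimator}) write $\delta_k(\theta)=c_{k+1}-c_k=2\theta c_kc_{k+1}$. Summation by parts gives $\sum_k\delta_k(\theta)k(p-k)=\dot f(\theta)$, where the dot denotes the derivative. Lemma \ref{lem:risk} becomes
\begin{equation}
\label{Dtheta}
D(\sh_\theta,F)=f(\theta)-\theta\dot f(\theta)+\sum_k\delta_k(\theta)g_k .
\end{equation}
This is at least $-\dot f(1)$. By enlarging $K$, we may therefore assume $N\ge16$ in proving (\ref{mainbound}).

Suppose $p\le N^{1/4}$. By (\ref{gc}) and (\ref{Dtheta}),
$$
D(\sh_\theta,F)\ge f(\theta)+(1-2/p-KN^{-1/4}-\theta)\dot f(\theta).
$$
Here $f(\theta)=\theta^2\Delta\{1+O(p^2/n^2)\}$ and $\dot f(\theta)=2\theta\Delta\{1+O(p^2/n^2)\}$, with absolute constants. This gives (\ref{mainbound}).

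Next let $e_k=d+\min\{2k,\sqrt{2kd(n-k)}\}$ and $Q=\sum_k\delta_k(1)e_k$. By (\ref{ga}) we always have $D(\sh_1,F)\ge\Delta-Q$. If $n\ge2p$, then $e_k\le2p$ gives
\begin{equation}
\label{Q1}
Q\le2p\,\frac{2(p-1)}{n^2-(p-1)^2}\le\frac{32}{p+1}\,\Delta_0 ,
\end{equation}
which proves the last assertion. If $n<2p$, put $u=(n-k)+d\ge2d$. Then $\delta_k(1)=2/(u^2-1)\le8/(3u^2)$ and $e_k\le(1+\sqrt{2p})u/2$. Since $\Delta_0\ge(p^2-1)/(24p)$ and $N\le2p$,
\begin{equation}
\label{Q2}
Q\le\frac23(1+\sqrt{2p})(1+\log p)\le KN^{-1/4}\Delta_0 .
\end{equation}

Finally suppose $p>N^{1/4}$. Then $p\ge3$ and $\theta\ge1/3$. From $1+\theta t_i\ge\theta(1+t_i)$ we get $\delta_k(\theta)\le3\delta_k(1)$. So (\ref{ga}) and (\ref{Dtheta}) give $D(\sh_\theta,F)\ge f(\theta)-3Q$. By convexity and $kd/p\le e_k$,
$$
f(\theta)\ge\Delta-(2/p)\dot f(1)\ge\Delta-2Q .
$$
By (\ref{Q1}) and (\ref{Q2}) we conclude that $D(\sh_\theta,F)\ge\Delta-5Q\ge(1-KN^{-1/4})\Delta$. This implies (\ref{mainbound}), because $\theta(2-4/p-\theta)\le1$.
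\qed

\begin{cor}
There is an absolute constant $N_0$ such that, whenever $N\ge N_0$ and $5\le p<N$, the James--Stein estimator and its orthogonal average satisfy $D\ge\Delta/10$ for every $F\in\ff$.
\end{cor}

\proof
Take $\theta=1$ and $N_0=(10K)^4$ in Theorem \ref{thm:main}.
\qed

With milder shrinkage we can cover $p=3,4$ and small samples as well. The constant in the next theorem has not been optimized.

\begin{theorem}
\label{thm:alln}
Let $N>p\ge3$, and let $\sh$ be the triangular estimator with
$$
c_i=\frac1n\Bigl(1-\frac{p+1-2i}{32n}\Bigr).
$$
Then $D(\sh,F)\ge\Delta/2200$ for every $F\in\ff$.
\end{theorem}

\proof
The first sum in (\ref{riskformula}) is $\frac12\sum_i\log(1-t_i^2/1024)\ge-\Delta_0/1023$. In the second sum $c_{k+1}-c_k=1/(16n^2)$. By (\ref{gb}) and $p-2\ge(p+1)/4$,
$$
\sum_kg_k\ge\frac{p(p-1)(p-2)}{48}\ge\frac{n^2\Delta_0}{32}.
$$
Thus $D\ge(1/512-1/1023)\Delta_0$. The function $\varphi(y)=-\frac12\log(1-y^2)$ is convex and satisfies $\varphi(ay)\le a^2\varphi(y)$ for $0\le a\le1$. The numbers $nt_i/p$ are the midpoints of $p$ equal subintervals of $(-1,1)$. Hence
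$$
\Delta\le\frac{p^2}{n^2}\cdot\frac p2\int_{-1}^1\varphi(y)\,dy=(1-\log2)\frac{p^3}{n^2}\le2.1\,\Delta_0 ,
$$
and the result follows.
\qed

\subsection{Sharpness of the Bounds}
\label{subsec:sharp}
For normal populations with unknown mean, $\sh_1$ is minimax and both $\sh_1$ and $\sss/n$ have constant risk (James and Stein (1961), Kiefer (1957)). Hence $\inf_{F\in\ff}D(\sh,F)\le\Delta$ for every estimator $\sh$, even one which uses the whole sample. By Theorem \ref{thm:main}, $\sh_1$ attains this bound up to a factor which tends to 1 as $p\to\infty$, uniformly in $N>p$. For fixed $p$ we have the following.

\begin{theorem}
\label{thm:sharp}\
\begin{itemize}
\item[{\rm 1}] For $p=2,3$ there is an $F\in\ff$ for which $\sh_1$ has larger risk than $\sss/n$ for all large $N$. For $p=4$, $\inf_{F\in\ff}D(\sh_1,F)/\Delta\to0$ as $N\to\infty$.
\item[{\rm 2}] If $p$ is a power of two, then
$$
\lim_{N\to\infty}\ \sup_{\sh}\ \inf_{F\in\ff}\frac{D(\sh,F)}{\Delta}=\Bigl(1-\frac2p\Bigr)^2,
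$$
where the supremum is over all estimators which are functions of $\sss$.
\end{itemize}
\end{theorem}

\proof
Let $\vz=\bm{O}\xxi$, where $\bm{O}=(o_{is})$ is orthogonal and $\xi_1,\ldots,\xi_p$ are independent, identically distributed and standardized, with a bounded density of compact support. By smoothing random signs we can make $\kappa=E[\xi_s^4]-3$ arbitrarily close to $-2$. The logarithm of the absolute value of a nonzero polynomial is locally integrable, so $\log|\ww|$ is integrable and the risk of $\sss/n$ is finite.

For each $\eta>0$ the event $\|\ww_{11}/n-\ii_k\|>\eta$ has exponentially small probability, while $\tr\ww=O(N)$. Also $E[W_{ij}^2]/n\to E[z_i^2z_j^2]$ for $i\ne j$. Therefore
\begin{equation}
\label{glimit}
g_k\to\sum_{i\le k<j}E[z_i^2z_j^2]=\sum_{i\le k<j}\Bigl(1+\kappa\sum_so_{is}^2o_{js}^2\Bigr).
\end{equation}
By (\ref{Dtheta}),
\begin{equation}
\label{JSlimit}
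\frac{D(\sh_1,F)}{\Delta}\to\frac{2\sum_k\lim g_k}{\sum_kk(p-k)}-1 .
\end{equation}

For $p=3$ take the rows of $\bm{O}$ proportional to $(1,1,1)$, $(1,1,-2)$ and $(1,-1,0)$. As $\kappa\to-2$, the limits of $g_1,g_2$ tend to $2/3,1$, and the right side of (\ref{JSlimit}) tends to $-1/6$.

If $p$ is a power of two, index rows and columns by binary vectors and take the Sylvester matrix $o_{is}=p^{-1/2}(-1)^{i\cdot s}$. Then $g_k\to(1+\kappa/p)k(p-k)$, and the right side of (\ref{JSlimit}) tends to $1-4/p$ as $\kappa\to-2$. Together with Theorem \ref{thm:main} this proves 1.

The lower bound in 2 is Theorem \ref{thm:main} with $\theta=1-2/p$. For the upper bound we apply the Hunt--Stein argument to the populations $\bm{\Theta}\vz$. Here $\vz$ is the Sylvester example and $\bm{\Theta}$ ranges over the group of lower triangular matrices with positive diagonal.

Write the estimator as $\bm{T}\bm{C}(\bm{T})\bm{T}'$. Since $\bm{T}=\bm{\Theta}\bm{V}$, its loss is $L(\bm{V}\bm{C}(\bm{\Theta}\bm{V})\bm{V}',\ii_p)\ge0$. Let $\nu$ be the right Haar measure. The group is solvable, hence amenable. So for a compact set ${\cal K}$ and $\eta>0$ there is a compact set ${\cal U}$ with $\nu({\cal U})>0$ and $\nu({\cal U}{\cal K}^{-1})\le(1+\eta)\nu({\cal U})$ (Emerson and Greenleaf (1967)). Integrate the risk over $\bm{\Theta}\in{\cal U}{\cal K}^{-1}$, and keep only the part where $\bm{V}\in{\cal K}$ and $\bm{\Theta}\bm{V}\in{\cal U}$. By right invariance, the supremum of the risk is at least
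$$
(1+\eta)^{-1}\inf_{\bm{C}>0}E[L(\bm{V}\bm{C}\bm{V}',\ii_p);\ \bm{V}\in{\cal K}].
$$
The infimum is attained at $\bm{C}^{-1}=E[\bm{V}'\bm{V}\mid\bm{V}\in{\cal K}]$. As ${\cal K}$ exhausts the group, it tends to $\log|E[\bm{V}'\bm{V}]|-E[\log|\ww|]$. The risk of $\sss/n$ is $p\log n-E[\log|\ww|]$. Consequently
$$
\inf_{F\in\ff}D(\sh,F)\le p\log n-\log|E[\bm{V}'\bm{V}]| .
$$

The permutation $s\mapsto s+a$ (mod 2) of the factors multiplies $z_i$ by $(-1)^{i\cdot a}$, and hence multiplies $(\bm{V}'\bm{V})_{ij}$ by $(-1)^{(i+j)\cdot a}$. Thus $E[\bm{V}'\bm{V}]$ is diagonal. By (\ref{VV}) and $\sum_i(g_i-g_{i-1})=0$, the last bound equals
$$
\frac{1}{2n^2}\sum_i(g_i-g_{i-1})^2+O(n^{-3})=\{(1+\kappa/p)^2+o(1)\}\Delta .
$$
Letting $\kappa\to-2$ completes the proof.
\qed

By Theorems \ref{thm:alln} and \ref{thm:sharp}, functions of $\sss$ can keep a fraction of $\Delta$ bounded away from zero, uniformly in $F\in\ff$ and $N>p$, exactly when $p\ge3$. We do not know whether $\sh_1$ dominates $\sss/n$ on $\ff$ when $p=4$.

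Independence of the factors cannot be weakened to zero correlation. The first limit in (\ref{glimit}) and the limit (\ref{JSlimit}) hold for any standardized $\vz$ with a bounded density of compact support. If $\vz$ is concentrated near the coordinate axes, the right side of (\ref{JSlimit}) is close to $-1$ in every dimension.

\subsection{Shrinkage of the Sample Eigenvalues}
\label{subsec:eigen}
Let $\sss=\bm{G}\diag(l_1,\ldots,l_p)\bm{G}'$ and $\s=\bm{\Gamma}\bm{\Lambda}\bm{\Gamma}'$, $\bm{\Lambda}=\diag(\lambda_1,\ldots,\lambda_p)$, be spectral decompositions with the eigenvalues in decreasing order. The estimator of Stein (1977) and Dey and Srinivasan (1985) is
$$
\sh^{SDS}=\bm{G}\diag\Bigl(\frac{l_i}{n+p+1-2i}\Bigr)\bm{G}' .
$$
We have not proved Theorem \ref{thm:main} for this estimator. We can treat it under a condition on the standardized principal components $\bm{\zeta}=\bm{\Lambda}^{-1/2}\bm{\Gamma}'(\vx-\bm{\mu})$. Here $F$ need not belong to $\ff$.

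\begin{theorem}
\label{thm:sds}
Let $F$ have finite second moments and give no mass to affine hyperplanes. Suppose that for some $1\le m\le p/2$
$$
E[\zeta_j\mid\zeta_1,\ldots,\zeta_{j-1}]=0,\qquad E[\zeta_j^2\mid\zeta_1,\ldots,\zeta_{j-1}]=1,\qquad m<j\le p .
$$
Then for every $N>p$
$$
D(\sh^{SDS},F)\ge\Delta-\frac{m(m^2-1)}{3n^2}\ge\frac34\Delta .
$$
\end{theorem}

\proof
Let $\va_j\in\mathbb{R}^N$ be the centered vector of the $N$ values of $\zeta_j$. Fix $k$. With $\lambda_{p+1}=0$ put
$$
\bm{Q}_j=\sum_{i<j}(\lambda_i-\lambda_j)\va_i\va_i',\qquad k<j\le p+1 .
$$
The matrix $\bm{Q}_{p+1}$ is the Gram matrix of the centered observations. Let $\pp_{p+1}$ project onto its eigenvectors which correspond to the first $k$ columns of $\bm{G}$. By the singular value decomposition,
$$
\sum_{i\le k}l_i(\bm{G}'\s^{-1}\bm{G})_{ii}=\sum_{j=1}^p|\pp_{p+1}\va_j|^2 .
$$
Hence (\ref{riskformula}) holds for $\sh^{SDS}$ with $g_k$ replaced by $\tilde g_k=\sum_jE[|\pp_{p+1}\va_j|^2]-nk$.

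By the maximum principle of Fan (1949), $\pp_{p+1}$ maximizes $\tr\pp\bm{Q}_{p+1}$ among orthogonal projections $\pp$ of rank $k$ which annihilate constant vectors. For $k<j\le p$ choose a maximizer $\pp_j$ for $\bm{Q}_j$ in the same class, as a measurable function of $\va_1,\ldots,\va_{j-1}$. We take for $\pp_{k+1}$ the projection onto the span of $\va_1,\ldots,\va_k$, and we take $\pp_{j+1}=\pp_j$ when $\lambda_{j+1}=\lambda_j$. Since
$$
\bm{Q}_{j+1}-\bm{Q}_j=(\lambda_j-\lambda_{j+1})\sum_{i\le j}\va_i\va_i',\qquad
\tr(\pp_{j+1}-\pp_j)(\bm{Q}_{j+1}-\bm{Q}_j)\ge0,
$$
we have $\sum_{i\le j}|\pp_{j+1}\va_i|^2\ge\sum_{i\le j}|\pp_j\va_i|^2$. By iteration, for every sample,
$$
\sum_{j=1}^p|\pp_{p+1}\va_j|^2\ge\sum_{j\le k}|\va_j|^2+\sum_{j>k}|\pp_j\va_j|^2 .
$$
By assumption $E[|\pp_j\va_j|^2]=k$ for $j>\max(k,m)$. Hence $\tilde g_k\ge k\{p-\max(k,m)\}$, and
$$
D(\sh^{SDS},F)\ge\Delta-\sum_{k<m}\delta_k(1)\,k(m-k).
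$$
For $k<m\le p/2$ we have $\delta_k(1)\le2/n^2$. So the last sum is at most $m(m^2-1)/(3n^2)\le\Delta_0/4$.
\qed

With $m=1$, the full reduction $\Delta$ of Dey and Srinivasan (1985) holds whenever the principal components are independent and continuously distributed. The theorem also covers the factor model which motivated Sheena and Takemura (2006), provided that the error is spherical normal and the common factor has dimension $m\le p/2$. The common factor may then have any distribution with a finite nonsingular covariance matrix.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:leverage}}
Put $\vu_r=(1,\vy_r')'$. Let $\hh$ and $\hh^+$ be the hat matrices of the regressors $\vu_r$ for the first $N$ and $N+1$ observations, respectively. Both have rank $k+1$.

For any vectors $\va,\va^*$, inversion of a $2\times2$ matrix gives
\begin{align*}
\va'(\ii+\va\va'+\va^*\va^{*\prime})^{-1}\va^*
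&=\frac{\va'\va^*}{(1+|\va|^2)(1+|\va^*|^2)-(\va'\va^*)^2}\\
&=\sum_{j=0}^\infty\frac{(\va'\va^*)^{2j+1}}{\{(1+|\va|^2)(1+|\va^*|^2)\}^{j+1}} .
\end{align*}
The terms have a common sign, and the sum is at most 1 in absolute value. Let $(\va,f)$ and $(\va^*,f^*)$ be independent and identically distributed, with $f$ an integrable real variable. By dominated convergence,
\begin{equation}
\label{kernel}
E[ff^*\va'(\ii+\va\va'+\va^*\va^{*\prime})^{-1}\va^*]
=\sum_{j=0}^\infty\Bigl|E\Bigl[\frac{f\,\va^{\otimes(2j+1)}}{(1+|\va|^2)^{j+1}}\Bigr]\Bigr|^2 .
\end{equation}

\medskip\noindent{\it Proof of 1.}
Condition on all of the first $N$ observations except the $r$th and the $t$th. Apply (\ref{kernel}) with $\va=(\eta\ii+\sum_{j\ne r,t}\vu_j\vu_j')^{-1/2}\vu_r$ and let $\eta\downarrow0$. This shows that $E[H_{rt}\vw_r'\vw_t]\ge0$ for $r\ne t$. The intercept contributes $d$ to the expected fitted sum of squares, so
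\begin{equation}
\label{diagonal}
g_k+d=E\Bigl[\sum_{r,t}H_{rt}\vw_r'\vw_t\Bigr]\ge NE[H_{NN}|\vw|^2].
\end{equation}

Now change the basis of the regressors so that $\sum_{r\le n}\vu_r\vu_r'$ becomes the identity. The $N$th regressor may be taken as
\begin{equation}
\label{defa}
\va=\begin{pmatrix}n^{-1/2}\\ \rr^{-1/2}(\vy-\bar{\vy})\end{pmatrix},\qquad
1+|\va|^2=\frac Nn(1+|\vv|^2).
\end{equation}
Therefore
\begin{equation}
\label{HNN}
H_{NN}=\psi(\va)=\frac1N+\frac nN\psi(\vv)\ge\psi(\vv).
\end{equation}
The first assertion follows from (\ref{diagonal}) and (\ref{HNN}).

There are $k-1$ linearly independent combinations of $\vy$ in which $\xi_s$ does not appear. The hat matrix of these and the intercept is at most $\hh$, has trace $k$, and is independent of $\xi_s$. By exchangeability $E[H_{NN}\xi_s^2]\ge k/N$. By (\ref{HNN}) this is the second assertion.

\medskip\noindent{\it Proof of 2.}
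Exchangeability gives $E[H_{NN}]=(k+1)/N$, and so $E[\epsilon]=k/n$. If $|\va|\le|\va^*|$, then
$$
H^+_{N+1,N+1}\ge\frac{|\va^*|^2}{1+|\va|^2+|\va^*|^2}\ge\frac12\psi(\va^*).
$$
Moreover $H^+_{N+1,N+1}$ is symmetric in the first $N$ observations. Hence
$$
E[\epsilon^2]\le E[\psi(\va)\psi(\va^*)]\le4E[H_{NN}H^+_{N+1,N+1}]=\frac{4(k+1)^2}{N(N+1)}\le\frac{16k^2}{n^2}.
$$

For $\epsilon^*$ put $\ve=\vy-\vy^*$. Then
\begin{equation}
\label{psidiff}
\psi(\vv-\vv^*)\ge\frac nN\,\ve'(\rr+\ve\ve')^{-1}\ve .
\end{equation}
Let $\tilde{\vy}_r$ be the $n+2$ observations centered at their overall mean, and put $\rr_+=\sum_r\tilde{\vy}_r\tilde{\vy}_r'$. The numbers $P_{rt}=\tilde{\vy}_r'\rr_+^{-1}\tilde{\vy}_t$ form a projection of rank $k$ with zero row sums. Thus
$$
X_{rt}=P_{rr}+P_{tt}-2P_{rt},\qquad Y_{rt}=(P_{rr}-P_{rt})(P_{tt}-P_{rt})
$$
satisfy $\sum_{r\ne t}X_{rt}=2k(n+2)$ and $\sum_{r\ne t}Y_{rt}=k(k+1)$. Write $X,Y$ for their values at $(r,t)=(N,N+1)$. By exchangeability
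$$
E[X]=\frac{2k}{n+1},\qquad E[X+2Y]=\frac{2k}{n+1}\cdot\frac{n+k+3}{n+2}.
$$
Since $\rr\le\sum_{r\le n}\tilde{\vy}_r\tilde{\vy}_r'$, we have $\rr+\ve\ve'\le\rr_+-\tilde{\vy}\tilde{\vy}^{*\prime}-\tilde{\vy}^*\tilde{\vy}'$. For $\bm{t}=\rr_+^{-1}\ve$ this gives $\bm{t}'(\rr+\ve\ve')\bm{t}\le X+2Y$, while $\bm{t}'\ve=X$. By the Cauchy--Schwarz inequality,
$$
E[\ve'(\rr+\ve\ve')^{-1}\ve]\ge\frac{(E[X])^2}{E[X+2Y]}=\frac{2k(n+2)}{(n+1)(n+k+3)} .
$$
Together with (\ref{psidiff}) this is the stated bound.

\medskip\noindent{\it Proof of 3.}
Clearly $\mm\ge\bm{0}$, and $\tr\mm\le k$ by (\ref{bessel}). For $\bm{c}\in\mathbb{R}^q$ let $\bm{f}$ be the vector of the $N+1$ values of $f=\bm{c}'\xxi$. By (\ref{defa}), the last $k$ coordinates of $\va/(1+|\va|^2)$ are $(n/N)^{1/2}\vv/(1+|\vv|^2)$. Apply (\ref{kernel}) under $E_0$ and keep only the term $j=0$. We get $E[H^+_{N,N+1}ff^*]\ge\bm{c}'\mm\bm{c}/N$. There are $N(N+1)$ off-diagonal elements, so
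$$
(N+1)\,\bm{c}'\mm\bm{c}\le E[\bm{f}'\hh^+\bm{f}]\le(N+1)|\bm{c}|^2 .
$$
Hence $\mm\le\ii_q$.

Now sum the first inequality over the last $d$ rows $\bm{c}'$ of $\bm{B}$. The left side becomes $(N+1)\tr\ppi\mm$, and the right side becomes the expected fitted sum of squares of $\vw$ for $N+1$ observations. Adding an observation does not decrease the residual sum of squares, and it increases the expected total sum of squares by $d$. By the equality in (\ref{diagonal}), the right side is thus at most $g_k+2d$.
\qed

\subsection{Proof of Lemma \ref{lem:corr}}
In this subsection we write $E$ for $E_0$. Let $\bm{\tau}$ be a standard normal vector multiplied by $\sqrt{2U}$, where $U$ is an independent standard exponential variable. Then
\begin{equation}
\label{fourier}
\psi(\vv)=E_\tau[1-\cos\bm{\tau}'\vv]=\frac12E_\tau[|1-e^{i\bm{\tau}'\vv}|^2].
\end{equation}
In particular $\sqrt\psi$ is subadditive. For fixed $\bm{\tau}$ put $\tau_s=\bm{\tau}'\vb_s$ and
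$$
\phi_s=E[e^{i\tau_s\xi_s}],\qquad \beta_s=E[\xi_se^{i\tau_s\xi_s}],\qquad \gamma_s=E[\xi_s^2e^{i\tau_s\xi_s}].
$$
The matrix with rows $(\phi_s,\beta_s)$ and $(\beta_s,\gamma_s)$ is the compression of a unitary multiplication operator to the orthonormal pair $1,\xi_s$. It is therefore a contraction, and
\begin{equation}
\label{contraction}
|\phi_s|^2+|\beta_s|^2\le1,\qquad|\beta_s|^2+|\gamma_s|^2\le1,\qquad|\phi_s\gamma_s-\beta_s^2|\le1 .
\end{equation}
Let $\Phi=E[e^{i\bm{\tau}'\vv}]=e^{i\bm{\tau}'\vv_0}\prod_s\phi_s$ and $\bm{\Omega}=E[\xxi\xxi'e^{i\bm{\tau}'\vv}]$. By (\ref{fourier}),
\begin{gather}
E[\psi(\vv)\xxi\xxi']=E_\tau[\ii_q-\re\bm{\Omega}],\label{matrixform}\\
\epsilon^*=\frac12E_\tau[1-|\Phi|^2]\le E_\tau[1-|\Phi|]\le\epsilon .\label{epsorder}
\end{gather}
If $\Phi\ne0$, independence gives
\begin{equation}
\label{rankone}
\bm{\Omega}=\Phi\Bigl\{\vh\vh'+\diag\Bigl(\frac{\phi_s\gamma_s-\beta_s^2}{\phi_s^2}\Bigr)\Bigr\},\qquad h_s=\frac{\beta_s}{\phi_s}.
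\end{equation}

\medskip\noindent{\it Proof of 1.}
Assume $\|\jj\|=1$. By (\ref{matrixform}) and (\ref{epsorder}) it suffices to show $|\tr\jj\bm{\Omega}|\le2(1-|\Phi|)$. Both sides are continuous functions of the numbers $\phi_s,\beta_s$, and we shall use only the first constraint in (\ref{contraction}). So we may assume $\Phi\ne0$. By (\ref{rankone}) the claim is
\begin{equation}
\label{claim}
|\vh'\jj\vh|\le2(|\Phi|^{-1}-1),
\end{equation}
and by (\ref{contraction}) we know that $|\Phi|^{-2}\ge\prod_s(1+|h_s|^2)$.

Suppose that $|h_s|^2\le|\vh|^2/2$ for all $s$. By the concavity of $\log(1+x)$ on $[0,|\vh|^2/2]$, the product is at least $(1+|\vh|^2/2)^2$. Since $|\vh'\jj\vh|\le|\vh|^2$, we get (\ref{claim}).

Otherwise $\vh=\vh_1+\vh_2$, where $\vh_1$ retains a single coordinate, $\vh_2$ retains the others, and $|\vh_1|>|\vh_2|$. Then $\vh_1'\jj\vh_1=0$, so we may assume $\vh_2\ne\bm{0}$. Put $\rho=|\vh_1|/|\vh_2|>1$ and $\vh_\pm=\vh_2\pm\vh_1/\rho$. We have $|\vh_\pm|^2=2|\vh_2|^2$ and
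$$
\vh'\jj\vh=\frac{1+\rho}{2}\,\vh_+'\jj\vh_++\frac{1-\rho}{2}\,\vh_-'\jj\vh_- .
$$
Hence $|\vh'\jj\vh|\le2|\vh_1||\vh_2|$. Also
$$
|\Phi|^{-2}\ge(1+|\vh_1|^2)(1+|\vh_2|^2)\ge(1+|\vh_1||\vh_2|)^2 ,
$$
and (\ref{claim}) follows again.

\medskip\noindent{\it Proof of 2.}
We claim that $\bm{c}'(\re\bm{\Omega})\bm{c}\le|\Phi|^{1/3}$ for all unit vectors $\bm{c}$ in some subspace of $\mathbb{R}^q$ of codimension at most one.

If $|\phi_s|\le|\Phi|^{1/3}$ for some $s$, take the subspace $c_s=0$. On it $|\bm{c}'\bm{\Omega}\bm{c}|\le|\phi_s|$ by independence. Otherwise $\Phi\ne0$, and by (\ref{contraction}) the diagonal term of $\bm{\Omega}$ in (\ref{rankone}) has norm at most $|\Phi|^{1/3}$. On the subspace $\re(\Phi^{1/2}\bm{c}'\vh)=0$ the remaining term $\Phi(\bm{c}'\vh)^2$ is nonpositive. This proves the claim.

The subspace meets the range of $\ppi$ in dimension at least $d-1$. Moreover $\ii_q-\re\bm{\Omega}=E[\xxi\xxi'(1-\cos\bm{\tau}'\vv)]$ is nonnegative definite. Hence
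$$
\tr\ppi(\ii_q-\re\bm{\Omega})\ge(d-1)(1-|\Phi|^{1/3})\ge(d-1)(1-|\Phi|^2)/6 .
$$
Now average over $\bm{\tau}$.

\medskip\noindent{\it Proof of 3.}
By (\ref{bessel}) and (\ref{epsorder}), the first two terms on the right side sum to at most $(d+2)\epsilon\le3d\epsilon$. Since $\alpha\ge0$, we may assume that $\alpha\le3d\epsilon$ and that $\epsilon$ is positive and smaller than a suitable absolute constant. Put
$$
\omega_s=E[\psi(\vv)\xi_s^2]+\epsilon .
$$
By 1, applied to the off-diagonal part of $\ppi$,
\begin{equation}
\label{omegasum}
\sum_s\pi_{ss}\omega_s\le\alpha+2\epsilon+d\epsilon\le6d\epsilon .
\end{equation}

We first show that $\omega_s$ controls the $s$th summand of $\vv$, in the sense that
\begin{equation}
\label{control}
E[\psi(\vb_s\xi_s)]\le\psi(\vb_s)\le8\omega_s,\qquad E[\xi_s^2\psi(\vb_s\xi_s)]\le20\omega_s .
\end{equation}
The first inequality is Jensen's. Let $\zeta=\xi_s-\xi_s^*$ and $X=E[\xi_s^2\psi(\vb_s\zeta)]$. The vector $\vb_s\zeta$ is the difference between $\vv$ and the version of $\vv$ with $\xi_s$ replaced by $\xi_s^*$. Subadditivity of $\sqrt\psi$ therefore gives $X\le2\omega_s$. By symmetry, $\xi_s^2+\xi_s^{*2}\ge\zeta^2/2$ and $E[\zeta^2]=2$,
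$$
X\ge\frac14E[\zeta^2\psi(\vb_s\zeta)]\ge\frac14\psi(\vb_s)E[\zeta^2;\ \zeta^2\ge1]\ge\frac14\psi(\vb_s).
$$
Finally $\psi(\vb_s\xi_s)\le2\psi(\vb_s\zeta)+2\psi(\vb_s\xi_s^*)$ gives $E[\xi_s^2\psi(\vb_s\xi_s)]\le2X+2\psi(\vb_s)$. This proves (\ref{control}).

Next we treat the diagonal terms of $\alpha$ and show that
\begin{equation}
\label{diagterm}
E[\psi(\vv)\xi_s^2]\ge\epsilon^*-K\epsilon^2 .
\end{equation}
If the left side is at least $\epsilon$, this follows from (\ref{epsorder}). Otherwise $\omega_s\le2\epsilon$, and $|\vb_s|^2\le K\epsilon$ by (\ref{control}). Let $\chi_s=1-|\phi_s|^2-|\beta_s|^2$. By (\ref{contraction}),
$$
|\Omega_{ss}|^2=|\gamma_s|^2\prod_{t\ne s}|\phi_t|^2\le|\Phi|^2+\chi_s .
$$
Since $1-\re\Omega_{ss}\ge(1-|\Omega_{ss}|^2)/2$, the left side of (\ref{diagterm}) is at least $\epsilon^*-E_\tau[\chi_s]/2$. Now $\chi_s$ is the squared $L^2$ distance of $e^{i\tau_s\xi_s}$ from the span of $1$ and $\xi_s$. Hence
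$$
\chi_s\le E[|e^{i\tau_s\xi_s}-1-i\tau_s\xi_s|^2]\le E[\min(\tau_s^4\xi_s^4/4,\ 4\tau_s^2\xi_s^2)].
$$
We have $E_\tau[\tau_s^2]=2|\vb_s|^2$ and $E_\tau[\tau_s^4]=24|\vb_s|^4$. Therefore
$$
E_\tau[\chi_s]\le16|\vb_s|^2E[\xi_s^2\psi(\vb_s\xi_s)]\le K\epsilon^2 ,
$$
which proves (\ref{diagterm}).

It remains to show that
\begin{equation}
\label{offterm}
\Bigl|\sum_{s\ne t}\pi_{st}\{E[\psi(\vv)\xi_s\xi_t]-2\vr_s'\vr_t\}\Bigr|\le K\sqrt d\,\epsilon^{4/3}.
\end{equation}
Put $\eta=\epsilon^{1/3}$ and call $s$ regular if $\omega_s\le\eta$. Let $\jj$ consist of those off-diagonal elements of $\ppi$ for which at least one index is not regular, with zeros elsewhere. Since $\sum_t\pi_{st}^2=\pi_{ss}$, (\ref{omegasum}) gives
$$
\|\jj\|^2\le2\sum_{s:\,\omega_s>\eta}\pi_{ss}\le12d\epsilon/\eta .
$$
By 1 and (\ref{bessel}), these pairs contribute at most $4\|\jj\|\epsilon\le K\sqrt d\,\epsilon^{4/3}$ to (\ref{offterm}).

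Let $s\ne t$ both be regular, and put $\vv_{(st)}=\vv-\vb_s\xi_s-\vb_t\xi_t$. The factors are independent and centered, so Taylor's formula gives
$$
E[\psi(\vv)\xi_s\xi_t]=\int_0^1\!\!\int_0^1E\bigl[\xi_s^2\xi_t^2\,\vb_s'\nabla^2\psi(\vv_{(st)}+\sigma_1\vb_s\xi_s+\sigma_2\vb_t\xi_t)\,\vb_t\bigr]d\sigma_1d\sigma_2 .
$$
Direct differentiation shows that $\|\nabla^2\psi-2\ii\|\le12\psi$. At the argument in this integral, $\psi$ is at most $3\{\psi(\vv_{(st)})+\psi(\vb_s\xi_s)+\psi(\vb_t\xi_t)\}$. Moreover $E[\psi(\vv_{(st)})]\le3\{\epsilon+\psi(\vb_s)+\psi(\vb_t)\}$. By independence and (\ref{control}),
$$
|E[\psi(\vv)\xi_s\xi_t]-2\vb_s'\vb_t|\le K\eta|\vb_s||\vb_t| .
$$
The Jacobian matrix of $\vv/(1+|\vv|^2)$ differs from $\ii$ by at most $3\psi(\vv)$ in norm. The same argument with a single variable therefore gives $|\vr_s-\vb_s|\le K\eta|\vb_s|$ for regular $s$. As $\eta$ is small, we have $|\vb_s|\le2|\vr_s|$, and so
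$$
|E[\psi(\vv)\xi_s\xi_t]-2\vr_s'\vr_t|\le K\eta|\vr_s||\vr_t| .
$$
By the Cauchy--Schwarz inequality, $\sum_{s,t}\pi_{st}^2=d$ and (\ref{bessel}), the regular pairs contribute at most $K\eta\sqrt d\,\epsilon$. This proves (\ref{offterm}). Multiplying (\ref{diagterm}) by $\pi_{ss}$, summing over $s$ and using (\ref{offterm}), we obtain 3.
\qed

\begin{thebibliography}{99}
\bibitem{BS} Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\it Statist. Sinica}, {\bf 6}, 311--329.
\bibitem{DS} Dey, D. K. and Srinivasan, C. (1985). Estimation of a covariance matrix under Stein's loss. {\it Ann. Statist.}, {\bf 13}, 1581--1591.
\bibitem{EG} Emerson, W. R. and Greenleaf, F. P. (1967). Covering properties and F{\o}lner conditions for locally compact groups. {\it Math. Z.}, {\bf 102}, 370--384.
\bibitem{Fan} Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I. {\it Proc. Nat. Acad. Sci. U.S.A.}, {\bf 35}, 652--655.
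\bibitem{FHM} Fourdrinier, D., Haddouche, A. M. and Mezoued, F. (2020). Covariance matrix estimation under data-based loss. arXiv:2012.11920.
\bibitem{GGM} Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? {\it Ann. Probab.}, {\bf 25}, 1514--1531.
\bibitem{Gr} Grosswald, E. (1976). The Student $t$-distribution of any degree of freedom is infinitely divisible. {\it Z. Wahrsch. Verw. Gebiete}, {\bf 36}, 103--109.
\bibitem{Ha} Haff, L. R. (1979). An identity for the Wishart distribution with applications. {\it J. Multivariate Anal.}, {\bf 9}, 531--544.
\bibitem{JS} James, W. and Stein, C. (1961). Estimation with quadratic loss. {\it Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, {\bf 1}, 361--379.
\bibitem{Ki} Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. {\it Ann. Math. Statist.}, {\bf 28}, 573--601.
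\bibitem{KS} Kubokawa, T. and Srivastava, M. S. (1999). Robust improvement in estimation of a covariance matrix in an elliptically contoured distribution. {\it Ann. Statist.}, {\bf 27}, 600--609.
\bibitem{LW1} Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. {\it Ann. Statist.}, {\bf 40}, 1024--1060.
\bibitem{LW2} Ledoit, O. and Wolf, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. {\it Bernoulli}, {\bf 24}, 3791--3832.
\bibitem{Le} Lewis, M. J. (2026). Extending the oracle approximating shrinkage to general distributions. arXiv:2610.22144.
\bibitem{Mo} Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. {\it Ann. Statist.}, {\bf 50}, 2157--2178.
\bibitem{ST} Sheena, Y. and Takemura, A. (2006). Asymptotic distribution of Wishart matrix for block-wise dispersion of population eigenvalues. arXiv:math/0609275.
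\bibitem{St} Stein, C. (1977). Lectures on the theory of estimation of many parameters (in Russian). English translation in {\it J. Soviet Math.}, {\bf 34} (1986), 1373--1403.
\bibitem{Ta} Takemura, A. (1984). An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population. {\it Tsukuba J. Math.}, {\bf 8}, 367--376.
\bibitem{TS} Takemura, A. and Sheena, Y. (2005). Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix. {\it J. Multivariate Anal.}, {\bf 94}, 271--299.
\bibitem{To} Touloumis, A. (2015). Nonparametric Stein-type shrinkage covariance matrix estimators in high-dimensional settings. {\it Comput. Statist. Data Anal.}, {\bf 83}, 251--261.
\end{thebibliography}

\end{document}
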